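# When Does the Kernel Help? Sharp Limits of Separability Conditions for Kernel-based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel clustering provably recovers a non-parametric mixture when the maximum mean discrepancy between components exceeds four times their largest radius in feature space. We ask whether a good choice of kernel can bring this condition about. For the usual radial kernels it cannot, and we find the exact constants at which they stop helping. A separation ratio above $2$ forces the components into disjoint Euclidean balls. Above $2\sqrt2$, or $\sqrt5$ for two components, the linear kernel has at least the same ratio. Above $\sqrt{32/7}$, the ratio of the Gaussian kernel strictly increases with the bandwidth. All four constants are optimal in every dimension, and no assumption is made on the form of the components. In particular, the mixtures covered by the recovery guarantee at some bandwidth are exactly those that satisfy its hypothesis without a kernel.

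## 1 INTRODUCTION

Kernels are used in clustering in the hope that a feature map will turn intertwined clusters into compact groups that lie far apart. Vankadara et al. (2021) give a guarantee that matches this picture. Under a non-parametric mixture model, they show that Gaussian kernel k-center, farthest-first k-means and linkage recover the planted partition if the components are further apart in maximum mean discrepancy (MMD) than four times the largest cluster radius in feature space. They also show that the last two algorithms need this constant. Their analysis fixes the kernel and varies the mixture. A practitioner faces the opposite situation, with a fixed mixture and a free choice of kernel. This raises a question that, to our knowledge, has not been studied: *which mixtures can be made to satisfy such a condition by choosing the kernel, and which choice is best?*

Earlier comparisons of radial and linear kernels are mostly asymptotic. Gaussian kernel methods become linear as the bandwidth tends to infinity (Keerthi and Lin, 2003). For clustering, this limit is regarded as a degeneracy to be avoided (Marin et al., 2019). Radial kernels also behave like low-degree polynomials when the dimension grows with the sample size (El Karoui, 2010; Couillet and Benaych-Georges, 2016; Donhauser et al., 2021). The closest geometric work is that of Bavaud (2011), who treats radial kernels as transformations of squared distances, studies their effect on angles and curvature, and uses them for nearest-centroid classification. None of these works compares separation ratios across kernels. Our comparisons hold at every bandwidth and in every dimension.

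### 1.1 Contributions

**Radial kernels and the linear kernel.** We consider a class that contains the Gaussian, Laplace, Matérn and energy kernels and their positive combinations.

1. We show that **separation above $2$ implies linear separability**, and that $2$ is optimal. For the Gaussian kernel, no improvement of the constant $4$ can therefore extend the guarantee to rings or interlocking moons.
2. We show that **the linear kernel is optimal** above $2\sqrt2$ for $K\ge3$ components, and above $\sqrt5$ for $K=2$. Both constants are sharp.

**Bandwidth selection.**

3. We prove that the Gaussian separation ratio is **increasing in the bandwidth** once it exceeds $\sqrt{32/7}$, and that this is sharp for $K\ge3$. This gives an exact description of the mixtures covered by the guarantee of Vankadara et al. (2021).

**Other kernels.**

4. For connected clusters in the plane with intersecting convex hulls, we show that **no translation-invariant kernel** achieves separation above $4$.

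## 2 FORMAL SETTING AND BACKGROUND

Let $\Lambda=\sum_{k=1}^K\lambda_k\delta_{\gamma_k}$ be a mixing measure with $K\ge2$, positive weights, and Borel probability measures $\gamma_k$ on $\mathbb R^d$ as components. We allow atoms, so our results also apply to the empirical measures of a partitioned sample. We exclude the trivial case in which every component is a point mass.

**Background on kernels.** All kernels $g$ are continuous and positive definite, with feature map $\phi$. The mean embedding of $P$ is $\mu_P=\int\phi\,dP$, and the MMD is $\rho_g(P,Q)=\|\mu_P-\mu_Q\|$.

**Definition 2.1 (Separation ratio).** The radius of a component and the separation ratio of $\Lambda$ are
$$r_g(\gamma)=\sup_{x\in\operatorname{supp}\gamma}\rho_g(\delta_x,\gamma),\qquad S_g(\Lambda)=\frac{\min_{k\ne k'}\rho_g(\gamma_k,\gamma_{k'})}{\max_j r_g(\gamma_j)}.$$
We set $S_g=0$ if $\phi$ is unbounded on some support or the numerator vanishes.

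We write $S_\zeta$ for the ratio of the Gaussian kernel $g_\zeta(x,y)=\exp(-\|x-y\|^2/\zeta)$, and $S_{\rm lin}$ for that of the linear kernel $\langle x,y\rangle$. If $m_k$ is the mean of $\gamma_k$ and $R_k=\sup_{x\in\operatorname{supp}\gamma_k}\|x-m_k\|$, then
$$S_{\rm lin}=\frac{\min_{k\ne k'}\|m_k-m_{k'}\|}{\max_jR_j}.$$

**Definition 2.2 (Concave radial kernel).** A kernel is *concave radial* if $\|\phi(x)-\phi(y)\|^2=F(\|x-y\|^2)$ for a concave function $F:[0,\infty)\to[0,\infty)$ that is not identically zero. We call $F$ its profile.

A profile is continuous and non-decreasing, and vanishes only at $0$. The Gaussian profile is $2(1-e^{-u/\zeta})$. The class therefore contains all non-constant scale mixtures of Gaussian kernels. By Schoenberg (1938), these are all the non-constant functions of $\|x-y\|$ that are kernels in every dimension. The class also contains the energy kernels, with $F(u)=u^a$ for $0<a<1$, and the linear kernel.

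**The recovery condition.** Draw $x_1,\dots,x_n$ from the mixture, with planted labels $\sigma^*$. Let $\psi_x=\mathcal N(x,\beta_n^2I)$ with $\beta_n\to0$, and let $\widehat\gamma_k$ be the average of the $\psi_{x_i}$ with label $k$. The separability hypothesis in Theorem 2 of Vankadara et al. (2021) is that, for some $\epsilon>0$,
$$\mathbb P\Big(\min_{k\ne k'}\rho_{g_\zeta}(\gamma_k,\gamma_{k'})>4\max_i\rho_{g_\zeta}(\psi_{x_i},\widehat\gamma_{\sigma^*(i)})+\epsilon\Big)\longrightarrow1.\tag{1}$$
This is equivalent to $S_\zeta(\Lambda)>4$ (Appendix F).

## 3 LIMITS OF SEPARATION BY RADIAL KERNELS

**Main results.** The first result identifies the point at which separation in feature space ceases to be a non-linear property.

**Theorem 1 (Separation above 2 implies linear separability).** *Let $g$ be concave radial and $S_g(\Lambda)>2$. Then the components have compact supports, and*
$$\|m_k-m_{k'}\|\ge\tfrac12S_g(\Lambda)\,(R_k+R_{k'})\qquad\text{for all }k\neq k'.$$
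*In particular, the closed balls $B(m_k,R_k)$ are pairwise disjoint.*

*Conversely, for all $d,K,\zeta$ and $s<2$, there is a $\Lambda$ with $S_\zeta(\Lambda)>s$ whose supports are disjoint but whose convex hulls are not pairwise disjoint.*

Here and in Theorems 2 and 3, the examples have absolutely continuous components.

A condition of the form $S_\zeta>s$ can guarantee exact recovery only if $s\ge2$, since uniform distributions on two small overlapping balls have ratio arbitrarily close to $2$. Thus every valid guarantee of this form, for any algorithm, covers only linearly separable mixtures. The same holds for anisotropic bandwidths, since linear preimages of disjoint balls are disjoint convex sets.

A kernel could still be useful by raising a modest Euclidean ratio above $4$. The next result rules this out.

**Theorem 2 (Optimality of the linear kernel).** *Let $c_2=\sqrt5$ and $c_K=2\sqrt2$ for $K\ge3$. For every concave radial kernel $g$,*
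$$S_g(\Lambda)\le\max\{c_K,\;S_{\rm lin}(\Lambda)\}.$$
*For all $d,K$ and $s<c_K$, there are a $\Lambda$ and a positive combination $g$ of two Gaussian kernels with $S_g(\Lambda)>S_{\rm lin}(\Lambda)>s$.*

For a single Gaussian kernel the constant is smaller, and we can compare two finite bandwidths.

**Theorem 3 (Monotonicity in the bandwidth).** *Suppose that $S_\zeta(\Lambda)>\sqrt{32/7}$, or that $K=2$ and $S_\zeta(\Lambda)>2$. Then*
$$S_\zeta(\Lambda)<S_{\zeta'}(\Lambda)<S_{\rm lin}(\Lambda)\qquad\text{for all }\zeta'>\zeta.$$
*For all $d$, $K\ge3$ and $s<\sqrt{32/7}$, there are $\Lambda$ and $\zeta$ with $S_\zeta(\Lambda)>S_{\rm lin}(\Lambda)>s$.*

For $K\ge3$, the two theorems show that between $\sqrt{32/7}\approx2.14$ and $2\sqrt2\approx2.83$ a combination of two bandwidths can beat the linear kernel and every single bandwidth. Above that window, no combination beats the linear kernel.

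At the constant $4$, linear separability holds for further kernels, by simpler arguments.

**Theorem 4 (Translation-invariant kernels).** *Let $g$ be translation invariant, let the components have compact supports, and let $S_g(\Lambda)>4$. The convex hulls of the supports are pairwise disjoint in each of the following cases:*

*(a) $d\ge2$ and $g$ is rotation invariant;*

*(b) $d=2$ and the supports are connected.*

*Part (a) fails for $d=1$. Part (b) fails without connectedness, and its analogue fails for $d\ge17$.*

All proofs are given in the appendices.

## 4 CHANGING THE KERNEL AS A TRANSFORMATION OF DISTANCES

The difficulty is that a mean embedding is not the image of a mean. Radii and MMDs are differences of average distances, so pointwise bounds on the profile do not transfer to them directly.

For bounded distributions $P,Q$ on a Hilbert space and a function $G$, define
$$\mathcal E_G(P,Q)=\mathbb EG(\|X-Y\|^2)-\tfrac12\mathbb EG(\|X-X'\|^2)-\tfrac12\mathbb EG(\|Y-Y'\|^2),$$
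where $X,X'\sim P$ and $Y,Y'\sim Q$ are independent. For $G(u)=u$, expanding the squares gives the squared distance between the means. Applied in feature space, this gives the standard identity (Bavaud, 2011; Sejdinovic et al., 2013)
$$\rho_g^2(P,Q)=\mathcal E_F(P,Q).\tag{2}$$
Since $\zeta(1-e^{-u/\zeta})\to u$ locally uniformly, (2) shows that $S_\zeta\to S_{\rm lin}$ as $\zeta\to\infty$ when the supports are compact.

We start in feature space and undo the kernel. Squared input distances are a convex function of squared feature distances, and $\mathcal E_G$ is linear in $G$. By the classical integral representation of convex functions, it suffices to treat the hinges $G_c(u)=(u-c)_+$. An infinitesimal change of bandwidth similarly reduces to the powers $u^i$.

In the next two lemmas, $Z,Z'\sim P$ are independent vectors in a Hilbert space with $\mathbb EZ=0$ and $\|Z\|\le1$. We write
$$V=\mathbb E\|Z\|^2,\qquad W=\|x-Z\|^2,\qquad T=\|Z-Z'\|^2.$$

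**Lemma 1 (Radius under a hinge).** *Let $\|x\|\le1$, $0\le c\le4$ and $v=\frac12\mathbb E\min(T,c)$. Then*
$$\mathcal E_{G_c}(\delta_x,P)\le1-\frac c8\qquad\text{and}\qquad\mathcal E_{G_c}(\delta_x,P)\le1-\frac c4+\frac v3.$$

**Lemma 2 (Radius under a power).** *Let $\|x\|=1$ and $M_i=\mathbb EW^i-\frac12\mathbb ET^i$. For every integer $i\ge2$,*
$$M_i\le(32/7)^{i-1}\qquad\text{and}\qquad M_i\le4^{i-1}+(i-1)4^{i-2}V.$$

## 5 CONSEQUENCES FOR RECOVERY GUARANTEES

We can now answer the question from the introduction.

**Corollary 1 (Scope of the recovery condition).** *Let $\Lambda$ have absolutely continuous components. The following are equivalent:*

1. *Condition (1) holds for some $\zeta$.*
2. *$S_g(\Lambda)>4$ for some concave radial kernel $g$.*
3. *$S_{\rm lin}(\Lambda)>4$.*

*In that case, the bandwidths satisfying (1) form an interval $(\zeta_0,\infty)$ with $0<\zeta_0<\infty$.*

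Theorems 1–3 are deterministic and apply to empirical measures. They therefore also cover kernels chosen from the class after seeing the sample and its labels.

The radius is a supremum, but Theorem 1 does not depend on a few extreme points. It has a version for components with overlapping tails.

**Corollary 2 (Components with tails).** *Let $g$ be concave radial with $0\le g\le1$, and let $0\le\epsilon<1$. Suppose that each $\gamma_k$ gives mass at least $1-\epsilon$ to $\{x:\rho_g(\delta_x,\gamma_k)\le r\}$, and that*
$$\min_{k\ne k'}\rho_g(\gamma_k,\gamma_{k'})>2r+4\sqrt2\,\epsilon.$$
*Then there are pairwise disjoint closed Euclidean balls $B_k$ with $\gamma_k(B_k)\ge1-\epsilon$.*

By Markov's inequality, one can take $r^2$ to be the largest feature-space variance divided by $\epsilon$. Corollary 2 thus also applies when the MMD is compared with the variance, as in the signal-to-noise ratio of Thuot et al. (2026).

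## 6 DISCUSSION AND FUTURE WORK

Our results concern separability conditions. They do not say that kernel algorithms are linear. Consider $\gamma_1=\delta_0$ and $\gamma_2=\frac12(\delta_{-t}+\delta_t)$ with $t$ large. The three Gaussian features are nearly orthonormal, so for $\lambda_1>1/3$ kernel k-means merges the two outer points and finds the planted partition. However, $S_\zeta$ tends only to $\sqrt3$. Here the MMD exceeds $r_g(\gamma_1)+r_g(\gamma_2)$, so the use of the largest radius, as in (1), is essential to Theorem 1.

Explaining such successes requires a different measure of spread. The spectral analyses of Schiebinger et al. (2015) and Cohen-Steiner and de Vitis (2019) use other quantities and are not subject to our bounds.

**Bandwidth.** Vankadara et al. (2021) read their analysis as suggesting a clustering bandwidth $4\beta_n^2+\zeta$ that decreases to a positive limit. A vanishing $\beta_n$ serves to estimate the components. The separability condition itself, however, favours large bandwidths: once it holds, every increase of $\zeta$ strictly improves the ratio.

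**Open questions.** We do not claim that the constant $2$ for $K=2$ in Theorem 3, or the constant $4$ in Theorem 4, is optimal. Appendix E gives connected clusters in $\mathbb R^d$ with intersecting convex hulls and a translation-invariant kernel with ratio of order $\sqrt d$. We do not know whether this order is the largest possible.

## A Radius inequalities

### A.1 Proof of Lemma 1

Adding to $x$ a component in a new orthogonal direction increases $W$ and leaves $T$ unchanged. We may therefore assume $\|x\|=1$. Then $\mathbb EW=1+V$ and $\frac12\mathbb ET=V$. With $w=\mathbb E\min(W,c)$, this gives $\mathcal E_{G_c}(\delta_x,P)=1-w+v$. The two claims become
$$aw-bv\ge c\qquad\text{for }(a,b)=(8,8)\text{ and }(a,b)=(4,\tfrac83).$$
Both pairs satisfy $a\ge4$, $a\ge b$ and $a/2-3b/8=1$.

Let $p=\mathbb P(W\le c)$ and $q=1-p$. If $q=0$, then $w=1+V$ and $v\le V$, so $aw-bv\ge a\ge c$. If $p=0$, then $w=c$ and $v\le c/2$, and the claim follows from $a-b/2\ge1$.

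Otherwise, let $z_1,z_2$ be the conditional means of $Z$ on $\{W\le c\}$ and on its complement. Let $U_1,U_2$ be the conditional mean squared distances to these means. Put $y=\|z_2\|$ and $t=1-y\in[0,1]$. From $pz_1+qz_2=0$ and $\|Z\|\le1$ we get
$$\|z_1\|=qy/p,\qquad U_2\le1-y^2\le2t,\qquad\|z_1-z_2\|^2+U_2\le y^2/p^2+1-y^2\le p^{-2}.$$
With $J=p\|x-z_1\|^2$, we have $w=J+pU_1+qc$. Conditioning on the parts that contain $Z$ and $Z'$, Jensen's inequality gives
$$v\le p^2U_1+pq\min(c,p^{-2}+U_1)+\tfrac12q^2\min(c,4t)\le pU_1+pq\min(c,p^{-2})+\tfrac12q^2\min(c,4t).$$
Since $a\ge b$, it suffices to prove that
$$L:=aJ+(aq-1)c-bpq\min(c,p^{-2})-\tfrac12bq^2\min(c,4t)\ge0.$$

Put $e=p-q$. The relation $a/2-3b/8=1$ yields the identity
$$aq-1-bpq-\tfrac12bq^2=-e\,(1+bq/4).\tag{3}$$
If $e\le0$, bound both minima by $c$. Then (3) gives $L\ge0$.

Now let $e>0$. Using $t\le1$ and $e+2q=1$,
$$J\ge\frac{(p-qy)^2}{p}=\frac{(e+qt)^2}p\ge\frac{e^2+2eqt}{p}\ge\frac{et}p.\tag{4}$$

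**Case $e\le b/(4a)$.** Since $pq\le1/4$, we have $aq-1-bpq\ge b/8-ae/2\ge0$. Bound the first minimum in $L$ by $c$. The resulting term $(aq-1-bpq)c$ is at least $(aq-1-bpq)\min(c,4t)$. By (3) and (4),
$$L\ge aJ-e(1+bq/4)\min(c,4t)\ge et\,(a/p-4-bq).$$
This is non-negative because $a/p\ge a(1+q)\ge4+bq$.

**Case $e>b/(4a)$.** Here $2aeqt/p\ge bqt/(2p)\ge2bq^2t$. Hence (4) gives
$$L\ge\ell(c):=ae^2/p+(aq-1)c-bpq\min(c,p^{-2}).$$
The function $\ell$ is piecewise linear, so it suffices to check $c=0$, $c=4$ and $c=p^{-2}$. Clearly $\ell(0)\ge0$. Since $p^{-2}<4$ and $e^2+4pq=1$,
$$\ell(4)=a-4+(a-b)q/p\ge0.$$
Finally, substituting $p=(1+e)/2$ and using $e>b/(4a)$ in the cubic term,
$$p^2\ell(p^{-2})=\frac b8-\frac a2e+\Big(\frac a2+\frac b4\Big)e^2+\frac a2e^3\ge\frac b8-\frac a2e+\Big(\frac a2+\frac{3b}8\Big)e^2.$$
For the two pairs $(a,b)$, the right side equals $1-4e+7e^2$ and $(1-3e)^2/3$. Both are non-negative. ∎

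### A.2 Proof of Lemma 2

Put $\xi=\langle x,Z\rangle$, $s=\|Z\|^2$ and $A=\mathbb E\xi^2$, so that $A\le V\le1$. If $\Sigma$ is the covariance operator of $Z$, then $\mathbb E\langle Z,Z'\rangle^2=\|\Sigma\|_{\rm HS}^2\ge A^2$. Expanding the squares gives
$$\mathbb EW^2=1+2V+\mathbb Es^2+4A-4\mathbb E[s\xi],\qquad\tfrac12\mathbb ET^2\ge\mathbb Es^2+V^2+2A^2\ge2V^2+2A^2.\tag{5}$$
Since $1-s\le(1-\xi)(1+\xi)$ and $\mathbb E\xi=0$, the Cauchy–Schwarz inequality gives
$$(1-V)^2\le\mathbb E[(1-s)(1-\xi)]\;\mathbb E[1+\xi]=1-V+\mathbb E[s\xi].$$
Thus $-\mathbb E[s\xi]\le V(1-V)$. As $4A-2A^2$ is increasing on $[0,1]$,
$$M_2\le1+6V-5V^2+4A-2A^2\le1+10V-7V^2.\tag{6}$$
The right side is at most $32/7$. It is also at most $4+V$, because $7V^2-9V+3>0$. This proves both claims for $i=2$.

Since $W,T\in[0,4]$ and $\frac12\mathbb ET=V$,
$$M_{i+1}\le4M_i+\tfrac12\mathbb E[T^i(4-T)]\le4M_i+4^i\theta_iV,\qquad\theta_i=\max_{0\le t\le1}t^{i-1}(1-t).\tag{7}$$
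We have $\theta_i\le1/4$ for $i\ge2$, so the second claim follows by induction.

For the first claim we treat $i=3$ separately. The inequality $T(T-3)^2\ge0$ is equivalent to $T^2(4-T)\le9T-2T^2$. Combining it with (5) and the first inequalities of (6) and (7),
$$M_3\le4+33V-24V^2+16A-12A^2\le4+\frac{1089}{96}+\frac{16}3<20.7<\Big(\frac{32}7\Big)^2.$$
For $i\ge3$ we have $\theta_i\le4/27$, and so
$$4^i\theta_i\le\frac47\cdot\frac{28}{27}\cdot4^{i-1}\le\frac47\Big(\frac{32}7\Big)^{i-1}.$$
Since $4+\frac47=\frac{32}7$, induction using (7) completes the proof. ∎

## B Comparison with the linear kernel (Proof of the bounds in Theorems 1 and 2)

Assume $S_g>2$, and let $r=\max_jr_g(\gamma_j)>0$.

**Compactness.** If $F$ is unbounded, the supports are bounded because their feature images are. If $F$ is bounded and some support is unbounded, then $\sup F\le(2r)^2$. By (2), every squared MMD is at most $\sup F$, which contradicts $S_g>2$.

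**Inverting the profile.** Adding $\epsilon\langle x,y\rangle$ to $g$ replaces $F$ by $F(u)+\epsilon u$. By (2) and compactness, the ratio of the new kernel tends to $S_g$ as $\epsilon\to0$. The inequalities to be proved pass to this limit. We may therefore assume that $F$ is a bijection of $[0,\infty)$.

Let $\Phi=\phi/r$, and let $P_k$ be the image of $\gamma_k$ under $\Phi$. Each $P_k$ lies in the unit ball around its mean. We have
$$\|x-y\|^2=G(\|\Phi(x)-\Phi(y)\|^2),\qquad G(u)=F^{-1}(r^2u).$$
The function $G$ is convex and increasing with $G(0)=0$. Hence $G=\int_{[0,\infty)}G_c\,\nu(dc)$ for a locally finite positive measure $\nu$.

Fix $k\ne k'$ and put $D=\rho_g(\gamma_k,\gamma_{k'})/r\ge S_g$. For $x\in\operatorname{supp}\gamma_j$, write
$$H(c)=\mathcal E_{G_c}(P_k,P_{k'}),\qquad H_{j,x}(c)=\mathcal E_{G_c}(\delta_{\Phi(x)},P_j).$$
By Fubini's theorem,
$$\int H\,d\nu=\|m_k-m_{k'}\|^2,\qquad\int H_{j,x}\,d\nu=\|x-m_j\|^2.\tag{8}$$

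**Comparing the integrands.** Let $c\le4$, and let $V_j$ and $v_j\le c/2$ be the quantities $V$ and $v$ for the centred version of $P_j$. The between-component term of $H(c)$ is at least $D^2+V_k+V_{k'}-c$. The two subtracted terms equal $V_k-v_k$ and $V_{k'}-v_{k'}$. Therefore
$$\frac{H(c)}{D^2}\ge1-\frac{c-v_k-v_{k'}}{D^2},\qquad\text{where }c-v_k-v_{k'}\ge0.$$
We combine this with Lemma 1 in three ways.

(i) If $D^2\ge4$, then for $x\in\operatorname{supp}\gamma_k$ and $y\in\operatorname{supp}\gamma_{k'}$, the second bound gives
$$H(c)/D^2\ge1-\tfrac c4+\tfrac14(v_k+v_{k'})\ge\tfrac12\big(H_{k,x}(c)+H_{k',y}(c)\big).$$

(ii) If $D^2\ge5$ and $j\in\{k,k'\}$, averaging the two bounds with weights $\frac25$ and $\frac35$ gives
$$H(c)/D^2\ge1-\tfrac15(c-v_j)\ge H_{j,x}(c).$$

(iii) If $D^2\ge8$, then for every $j$ the first bound gives
$$H(c)/D^2\ge1-\tfrac c8\ge H_{j,x}(c).$$

For $c>4$ we have $H_{j,x}(c)=0$ and $H(c)\ge0$. The comparisons between the outer terms in (i)–(iii) thus hold for all $c\ge0$, and we integrate them using (8).

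From (i),
$$\|m_k-m_{k'}\|^2\ge\tfrac12D^2(R_k^2+R_{k'}^2)\ge\tfrac14S_g^2(R_k+R_{k'})^2.$$
This is the inequality of Theorem 1. It makes the two balls disjoint when $R_k+R_{k'}>0$. If $R_k=R_{k'}=0$, the balls are distinct points.

If $S_g>c_K$, use (ii) for $K=2$ and (iii) for $K\ge3$. We obtain $\|m_k-m_{k'}\|\ge S_gR_j$ for all $j$ and all $k\ne k'$. Thus $S_{\rm lin}\ge S_g$, as Theorem 2 asserts. ∎

## C Monotonicity in the bandwidth (Proof of the bound in Theorem 3)

The supports are compact by Theorem 1. Put $\tau=1/\zeta$ and $f(\tau)=S_{1/\tau}^2$, which is continuous. Let $\kappa=4$ if $K=2$ and $\kappa=32/7$ otherwise.

**Claim.** If $f(\tau)>\kappa$, then $f(\tau')<f(\tau)$ for all $\tau'>\tau$ sufficiently close to $\tau$.

*Proof.* At $\tau$, choose a closest pair $k\ne k'$ and a point $x\in\operatorname{supp}\gamma_j$ attaining the largest radius $r$. Keep these choices fixed. With $h_{\tau'}(u)=1-e^{-\tau'u}$, define
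$$N(\tau')=\mathcal E_{h_{\tau'}}(\gamma_k,\gamma_{k'}),\qquad Q(\tau')=\mathcal E_{h_{\tau'}}(\delta_x,\gamma_j).$$
Near $\tau$ we have $f\le N/Q$, with equality at $\tau$. It suffices to show that $N/Q$ has negative derivative at $\tau$.

For $h=h_\tau$,
$$\tau\,\partial_\tau h=-(1-h)\log(1-h)=h-\sum_{i\ge2}\frac{h^i}{i(i-1)},$$
and the series converges uniformly. Define $\Phi$, $P_k$, $V_k$ and $D$ as in Appendix B, for the kernel $g_{1/\tau}$. Then $D^2=f(\tau)$ and $h(\|y-y'\|^2)=\frac{r^2}2\|\Phi(y)-\Phi(y')\|^2$. Hence
$$\tau\Big(\frac{N'}N-\frac{Q'}Q\Big)=-\sum_{i\ge2}\frac{(r^2/2)^{i-1}}{i(i-1)}\Big[\frac{\mathcal E_{u^i}(P_k,P_{k'})}{D^2}-\mathcal E_{u^i}(\delta_{\Phi(x)},P_j)\Big].\tag{9}$$
By Jensen's inequality and $T^i\le4^{i-1}T$,
$$\mathcal E_{u^i}(P_k,P_{k'})\ge(D^2+V_k+V_{k'})^i-4^{i-1}(V_k+V_{k'})\ge D^{2i}+(iD^{2i-2}-4^{i-1})(V_k+V_{k'}).$$
Since $D^2>\kappa\ge4$, the first term in each bracket of (9) is strictly larger than
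$$\kappa^{i-1}+(i-1)4^{i-2}(V_k+V_{k'}).$$
The point $\Phi(x)$ is at distance $1$ from the mean of $P_j$, so the second term is the quantity $M_i$ of Lemma 2. For $K\ge3$, the first bound of that lemma shows that every bracket is positive. For $K=2$, we have $j\in\{k,k'\}$ and the second bound applies. This proves the claim.

Now let $f(\tau_1)>\kappa$ and $\tau_0<\tau_1$. Suppose that $f(\tau_0)<f(\tau_1)$. Choose a level $z$ with $\max(\kappa,f(\tau_0))<z<f(\tau_1)$, and let $\tau$ be the last point of $[\tau_0,\tau_1]$ with $f(\tau)=z$. Then $f>z$ on $(\tau,\tau_1]$, which contradicts the claim.

Thus $f\ge f(\tau_1)>\kappa$ on $(0,\tau_1]$. Repeating the argument at each point of this interval shows that $f$ is non-increasing there, and the claim makes it strictly decreasing. Its limit at $0$ is $S_{\rm lin}^2$. ∎

## D Optimality of the constants (Proof of the converses in Theorems 1–3)

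We give finitely supported examples on a line in $\mathbb R^d$. To make them absolutely continuous, fix the kernel and convolve each component with the uniform distribution on a small ball. By continuity of $\phi$, all MMDs and radii converge as the ball shrinks, so strict inequalities persist. Any component not specified below is $\gamma_k=\delta_{10k}$.

**Theorem 1.** Take $\max(s,0)<D<2$. Let $\gamma_1=\frac12(\delta_{-1}+\delta_1)$, and let $\gamma_2$ be its translate by $D$. The supports are disjoint, the first two convex hulls overlap, and $S_{\rm lin}=D$. Hence $S_\zeta>s$ for large $\zeta$. Rescaling the example gives any prescribed bandwidth.

**Theorem 2.** Take $\max(s,2)<D<c_K$ and $0<p<1/2$. Let $\gamma_1=p\delta_1+(1-p)U$, where $U$ is uniform on $N$ distinct points of $(-1,0)$ with mean $-p/(1-p)$. Then $m_1=0$, and $1$ is the unique farthest point from $m_1$. For $K=2$, let $\gamma_2=\delta_D$. For $K\ge3$, let $\gamma_2=\delta_{10}$ and $\gamma_3=\delta_{10+D}$. In both cases $S_{\rm lin}=D$.

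Consider $F_t(u)=u+t\mathbf 1\{u>0\}$, for which
$$\mathcal E_{F_t}(P,Q)=\|m_P-m_Q\|^2+\frac t2\sum_x\big(P\{x\}-Q\{x\}\big)^2,$$
where $m_P,m_Q$ are the means. For small $t>0$, the closest pair and the farthest point are the same as for $t=0$. The squared ratio computed from $F_t$ is then $(D^2+t\theta)/(1+t\eta)$, where
$$\eta=\tfrac12(1-p)^2\big(1+\tfrac1N\big),\qquad\theta=\begin{cases}\frac12\big(1+p^2+\frac{(1-p)^2}N\big),&K=2,\\[2pt]1,&K\ge3.\end{cases}$$
As $p\to1/2$ and $N\to\infty$, the quotient $\theta/\eta$ tends to $5$ or $8$, that is, to $c_K^2$. Fix $p$ and $N$ with $\theta/\eta>D^2$, and then a small $t$. The squared ratio now exceeds $D^2$.

Finally, $F_t$ is the pointwise limit of the profiles of $g=\frac12(\zeta_1g_{\zeta_1}+tg_{\zeta_2})$ as $\zeta_1\to\infty$ and $\zeta_2\to0$. Only finitely many distances occur, so $S_g>D$ for some such $g$.

**Theorem 3.** Take $\max(s,2)<D<\sqrt{32/7}$ and $0<\epsilon<1/6$. Let
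$$\gamma_1=(1-\epsilon)\big(\tfrac5{12}\delta_{-1}+\tfrac7{12}\delta_{5/7}\big)+\epsilon\,\delta_{1+3\epsilon}.$$
Its mean is $\epsilon+3\epsilon^2$. Its unique farthest point is $x=1+3\epsilon$, at distance $R=1+2\epsilon-3\epsilon^2$. Let $\gamma_2=\delta_{10}$ and $\gamma_3=\delta_{10+DR}$, so that $S_{\rm lin}=D$.

For large $\zeta$, the closest pair and the farthest point are those of the linear kernel. Put $M=\mathcal E_{u^2}(\delta_x,\gamma_1)$. The expansion $\zeta(1-e^{-u/\zeta})=u-u^2/(2\zeta)+O(\zeta^{-2})$ gives
$$S_\zeta^2=D^2\Big(1+\frac{M/R^2-D^2R^2}{2\zeta}\Big)+O(\zeta^{-2}).$$
As $\epsilon\to0$, we have $R\to1$ and
$$M\to\tfrac5{12}\cdot2^4+\tfrac7{12}\big(\tfrac27\big)^4-\tfrac{35}{144}\big(\tfrac{12}7\big)^4=\tfrac{32}7>D^2.$$
Choosing $\epsilon$ small and then $\zeta$ large gives $S_\zeta>D$. ∎

## E Translation-invariant kernels (Proof of Theorem 4)

The function $N(v)=\|\phi(x+v)-\phi(x)\|$ does not depend on $x$. It is even and subadditive. Let $A,B$ be the supports of $\gamma_k,\gamma_{k'}$, and let $r$ be the largest feature radius. Then $N\le2r$ on $A-A$ and on $B-B$. Suppose that $z\in\operatorname{conv}A\cap\operatorname{conv}B$. We show that $\rho_g(\gamma_k,\gamma_{k'})\le4r$.

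**(a)** Let $L$ be the larger of the diameters of $A$ and $B$. By rotation invariance, $N(v)\le2r$ whenever $\|v\|=L$. For $a\in A$ and $b\in B$,
$$\|a-b\|\le\|a-z\|+\|z-b\|\le2L.$$
Since $d\ge2$, the vector $a-b$ is a sum of two vectors of length $L$. Thus $N(a-b)\le4r$, and averaging over $a$ and $b$ gives the claim.

**(b)** We use two classical theorems on compact connected sets $A\subset\mathbb R^2$.

- Every point of $\operatorname{conv}A$ lies on a segment with both endpoints in $A$ (Fenchel, 1929).
- If $u,v$ are non-negative multiples of one vector and $u+v\in A-A$, then $u\in A-A$ or $v\in A-A$ (Hopf, 1937).

We first show that one of $A,B$ meets the convex hull of the other. By Fenchel's theorem, $z\in[b,b']$ for some $b,b'\in B$. A line containing this segment meets $A$, since otherwise the connected set $A$, and with it $z$, would lie in an open half-plane bounded by that line. Let $a_0\in A$ lie on the line. Either $a_0\in[b,b']\subset\operatorname{conv}B$, or one of $b,b'$ lies in $[z,a_0]\subset\operatorname{conv}A$.

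By symmetry and Fenchel's theorem, we may assume that some $b\in B$ lies on a segment $[a,a']$ with $a,a'\in A$. By Hopf's theorem, $b-a$ or $a'-b$ belongs to $A-A$. So $\phi(b)$ is within $2r$ of $\phi(a)$ or of $\phi(a')$. The triangle inequality gives $\rho_g(\gamma_k,\gamma_{k'})\le r+2r+r$.

**Counterexamples.** Let $e_1,\dots,e_d$ be the standard basis. Take
$$g(x,y)=\cos(x_1-y_1),\qquad\gamma_1=\tfrac12(\delta_0+\delta_{2\pi e_1}),\qquad\gamma_2=\delta_{\pi e_1}.$$
The convex hulls intersect, the MMD is $2$, and both radii are $0$. Smoothing as in Appendix D gives arbitrarily large finite ratios. This shows that (a) needs $d\ge2$ and that (b) needs connectedness.

Now take $g(x,y)=\sum_{i=1}^d\cos(x_i-y_i)$. Let $\gamma_1$ be uniform on the polygonal path with vertices $2\pi(e_1+\dots+e_i)$, $i=0,\dots,d$. Let $\gamma_2$ be the point mass at $(\pi,\dots,\pi)$, which is the midpoint of the two ends of the path. Both supports are connected.

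With features $(\cos x_i,\sin x_i)_{i\le d}$, every block of $\mu_{\gamma_1}$ is $(1-1/d,\,0)$ and every block of $\mu_{\gamma_2}$ is $(-1,0)$. At a point of the path, at most one block differs from $(1,0)$. Hence
$$S_g^2=\frac{d\,(2-1/d)^2}{(2-1/d)^2+(d-1)/d^2}=\frac{(2d-1)^2}{4d-3},$$
which exceeds $16$ for $d\ge17$. ∎

## F Consequences for recovery (Proof of Corollaries 1 and 2)

**Condition (1) is equivalent to $S_\zeta>4$.** The quantity $\epsilon_n=\rho_{g_\zeta}(\psi_x,\delta_x)$ does not depend on $x$ and tends to $0$. Let $\widehat\mu_k$ be the empirical feature mean of cluster $k$. The maximum in (1) is within $2\epsilon_n$ of $\max_i\|\phi(x_i)-\widehat\mu_{\sigma^*(i)}\|$. Almost surely, $\widehat\mu_k\to\mu_{\gamma_k}$ and the samples with label $k$ are dense in $\operatorname{supp}\gamma_k$. The maximum in (1) therefore converges almost surely to $\max_jr_{g_\zeta}(\gamma_j)$, which gives the equivalence.

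**Corollary 1.** The first statement implies the second by this equivalence, and the second implies the third by Theorem 2. If $S_{\rm lin}>4$, the supports are compact and $S_\zeta\to S_{\rm lin}$, so the first statement holds.

The set $\{\zeta:S_\zeta>4\}$ is open by continuity and closed upwards by Theorem 3. As $\zeta\to0$, we have $\|\mu_{\gamma_k}\|^2=\mathbb Eg_\zeta(X,X')\to0$, because $\gamma_k$ has no atoms. The MMDs then tend to $0$ and the radii to $1$, so $\zeta_0>0$. ∎

**Corollary 2.** Condition each $\gamma_k$ on the closed set in the statement. All feature distances are at most $\sqrt2$, so each mean embedding moves by at most $\sqrt2\epsilon$. The conditioned components have radii at most $r+\sqrt2\epsilon$ and pairwise MMDs greater than $2r+2\sqrt2\epsilon$. If they are all point masses, they are distinct and we are done. Otherwise Theorem 1 supplies the balls. ∎
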